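\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\GL}[2]{\operatorname{GL}({#1},{#2})}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Second order complexity of matrix reduction]{The second order complexity of reducing almost all matrices over a fixed finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a prime power $q$ and consider the number of row operations needed to bring a matrix of $\GL{n}{q}$ to the identity. By an algorithm of Andr\'en, Hellstr\"om and Markstr\"om and a lower bound of Christofides, this number is $(1+o(1))\tfrac{n^2}{\log_q n}$ for almost all matrices.

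We determine the next term. For almost all matrices the number is
\[ \frac{n^2}{\log_q n+\log_q(\gamma(q-1))+o(1)}, \]
where $\gamma=4.8928\ldots$ is an explicit absolute constant. The lower bound is a count of products up to commutation. The upper bound, which is not constructive, uses an entropy argument to show that sets of small density in $\GL{n}{q}$ expand at essentially the rate given by this count.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ belong to $\GL{n}{q}$, the group of invertible $n\times n$ matrices over the field $\F_q$. We write $\ell(A)$ for the least number of row operations which turn $A$ into the identity matrix, and $\cB_k$ for the set of matrices with $\ell(A)\le k$. We are interested in the value of $\ell(A)$ for a typical $A$.

Patel, Markov and Hayes~\cite{PMH} found that for $q=2$ the order of magnitude is $n^2/\log n$. For every fixed $q$, the striped elimination algorithm of Andr\'en, Hellstr\"om and Markstr\"om~\cite{AHM} gives $\ell(A)\le(1+o(1))n^2/\log_q n$ for all $A$. The lower bound in~\cite{AHM} was smaller by a factor of two. Christofides~\cite{C} removed this factor by using the fact that operations on disjoint sets of rows commute. His theorem shows that almost all matrices satisfy
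\[ \ell(A)\ge\frac{n^2-O(n\log n)}{\log_q n+\log_q(8eq)}. \]

As is pointed out in~\cite{C}, the two bounds do not agree to second order. A stripe of $s$ columns costs about $n+q^s$ operations, and balancing these terms leaves a relative error of order $\log\log n/\log n$. We know of no earlier upper bound with a smaller error. An error of the same order appears in the recent work of Tamiya~\cite{T} on the parallel version of the problem over $\F_2$.

In this paper we move both bounds until they meet. Let $\theta=0.3748\ldots$ be the positive solution of $(1+\theta)e^\theta=2$, and put
\[ \gamma=\frac{1}{\theta(2-e^\theta)}=4.8928\ldots \qquad\text{and}\qquad Q=\gamma(q-1)n. \]
Our first result replaces $8eq$ by $\gamma(q-1)$.

\begin{theorem}\label{lower}
For all $n\ge1$, all prime powers $q$ and all $k\ge0$ we have $|\cB_k|\le Q^{k+n}$. Consequently, for $0<\alpha<1$, the proportion of matrices $A\in\GL{n}{q}$ with
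\[ \ell(A)\le\frac{n^2-\log_q(4/\alpha)}{\log_q n+\log_q(\gamma(q-1))}-n \]
is at most $\alpha$.
\end{theorem}

Our main result is that the constant $\gamma$ is best possible.

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that the following holds for all sufficiently large $n$ and all prime powers $q\le n$. Apart from a proportion of at most $4q^{-n^2/(\ln n)^8}$, the matrices $A\in\GL{n}{q}$ satisfy
\[ \ell(A)\le\frac{n^2\ln q}{\ln Q-C\varepsilon}, \qquad\text{where}\quad \varepsilon=\frac{\ln\ln n}{(\ln n)^{1/3}}. \]
\end{theorem}

For fixed $q$, the two theorems together show that almost all matrices in $\GL{n}{q}$ have
\[ \ell(A)=\frac{n^2}{\log_q n}-\bigl(\log_q(\gamma(q-1))+o(1)\bigr)\frac{n^2}{(\log_q n)^2}. \]
Theorem~\ref{upper} does not come with an efficient algorithm. It also allows exceptional matrices, so it does not determine the second term of $\max_A\ell(A)$.

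We will deduce Theorem~\ref{upper} from the following expansion property. By Theorem~\ref{lower}, its rate is optimal up to the term $C\varepsilon$.

\begin{theorem}\label{expand}
There is an absolute constant $C$ such that for all sufficiently large $n$ and all prime powers $q\le n$ there is an integer $k$, with $n(\ln n)^5\le k\le n(\ln n)^6$, for which
\[ |\cB_k\cX|\ge\bigl(Qe^{-C\varepsilon}\bigr)^k|\cX| \]
whenever $\cX\subseteq\GL{n}{q}$ and $|\cX|\le q^{n^2-n^2/(\ln n)^8}$.
\end{theorem}

The idea is as follows. When $\cX$ is small, some rows of a typical member of $\cX$ are confined to short lists once the rows above them are known. We set a few such rows aside and apply random operations to the others. From time to time we add one of the working rows to a row that was set aside. Thanks to the lists, the final matrix then retains almost all the information about which random operations were used, so there must be many final matrices.

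Section~2 introduces a normal form for products of elementary matrices, and Section~3 counts these forms to prove Theorem~\ref{lower}. In Section~4 we construct many products which can be recognised from a few of their rows. Theorems~\ref{expand} and~\ref{upper} are proved in Sections~5 and~6 respectively.

\section{Layered products of elementary matrices}

A row operation swaps two rows, scales a row by a non-zero constant, or adds a non-zero multiple of one row to another. Each is a left multiplication by an elementary matrix. The set of elementary matrices is closed under inversion, so $\ell(A)$ is the least number of them with product $A$.

Let $e_{ij}$ denote a matrix unit. The elementary matrices of the third kind are the \emph{transvections} $I+\lambda e_{ij}$, with $i\ne j$ and $\lambda\ne0$. We picture such a matrix as an arc $i\to j$ with tail $i$, head $j$ and label $\lambda$. Two arcs \emph{clash} if the head of one is the tail of the other. Transvections which do not clash commute.

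A \emph{layer} is a possibly empty set $F$ of labelled arcs, no two of which clash or have the same pair of ends. Each vertex of $F$, that is, each end of one of its arcs, is either a head or a tail but not both. We write $v(F)$ for the number of vertices of $F$. We identify $F$ with the product of its transvections, which is $I+\sum\lambda e_{ij}$, summed over its arcs.

A layer $F'$ \emph{follows} $F$ if every arc of $F'$ clashes with some arc of $F$. A \emph{layered product} is an expression $F_h\cdots F_2F_1$ in which $F_{t+1}$ follows $F_t$ for each $t$. This is the normal form of Cartier and Foata~\cite{CF} for our commutation relation. The canonical products of~\cite{C} are the corresponding notion when only disjoint arcs are allowed to commute, and the next lemma is modelled on the reduction given there.

\begin{lemma}\label{normal}
Let $k$ be a positive integer. Every $A\in\cB_k$ can be written as $PF_k\cdots F_1$, where $P$ is a monomial matrix and $F_k\cdots F_1$ is a layered product with at most $k$ arcs in total.
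\end{lemma}

\begin{proof}
Swaps and scalings are monomial matrices, and conjugation by a monomial matrix permutes the transvections. Hence $A$ is a monomial matrix times a product of at most $k$ transvections. Take such an expression with as few transvections as possible.

Give a transvection height $1$ if it clashes with none of those to its right. Otherwise, let its height be one more than the greatest height of a transvection to its right with which it clashes. Of two clashing factors, the left one is higher. We can therefore sort the factors by decreasing height, exchanging only commuting neighbours. Factors of equal height do not clash, and by minimality no two of them have the same ends. So the factors of height $t$ form a layer $F_t$, and $F_{t+1}$ follows $F_t$ by the definition of height.
\end{proof}

\section{Proof of Theorem~\ref{lower}}

We may assume that $k$ is a positive integer. Put $\zeta=1/(2-e^\theta)=1.83\ldots$, so that
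\[ \zeta=\gamma\theta \qquad\text{and}\qquad 1+\zeta(e^\theta-1)=\zeta. \]
We claim that every layer $F$ satisfies
\begin{equation}\label{step}
\sum_{F'\text{ follows }F}Q^{-|F'|}\zeta^{v(F')}\le\zeta^{v(F)}.
\end{equation}
Indeed, each arc of $F'$ leaves a head of $F$ or enters a tail of $F$. Assign it to one such vertex. The arcs assigned to a given vertex come from a fixed set of at most $(q-1)n$ labelled arcs. Also, $v(F')$ is at most $|F'|$ plus the number of vertices to which some arc was assigned. So the sum in~\eqref{step} is at most
\[ \Bigl(1+\zeta\bigl((1+\zeta/Q)^{(q-1)n}-1\bigr)\Bigr)^{v(F)}\le\bigl(1+\zeta(e^\theta-1)\bigr)^{v(F)}=\zeta^{v(F)}. \]

Now sum over all layered products $F_k\cdots F_1$. Inserting the factor $\zeta^{v(F_k)}\ge1$ and applying~\eqref{step} repeatedly gives
\[ \sum Q^{-|F_1|-\cdots-|F_k|}\le\sum_{F_1}Q^{-|F_1|}\zeta^{v(F_1)}\le\zeta^n(1+1/Q)^{(q-1)n^2}\le(\zeta e^{1/\gamma})^n\le\gamma^n. \]
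Hence at most $\gamma^nQ^k$ of these products have $k$ or fewer arcs. There are $n!(q-1)^n\le((q-1)n)^n$ monomial matrices, so Lemma~\ref{normal} gives $|\cB_k|\le Q^{k+n}$. The second assertion follows because
\begin{equation}\label{order}
|\GL{n}{q}|\ge q^{n^2}\prod_{i\ge1}(1-2^{-i})\ge q^{n^2}/4.
\end{equation}

\section{Products determined by a few of their rows}

For the rest of the paper $n$ is sufficiently large, $q\le n$, and all implied constants are absolute. We put $L=\ln n$ and
\begin{gather*}
\delta=L^{-8},\qquad b=\lfloor nL^{-16}\rfloor,\qquad R=\lceil L^2\rceil,\qquad T=\lceil L^5\rceil,\\
w=bRT,\qquad N=n-w.
\end{gather*}
Note that $w\le\delta n/4$, that $\ln Q=\Theta(L)$, and that $\varepsilon=L^{-1/3}\ln L$.

\begin{lemma}\label{family}
There are an integer $m$ with $nL^{1/3}/3\le m\le2nL^{1/3}$ and a set $\cD\subseteq\GL{N}{q}$ such that
\begin{itemize}
\item[(a)] every member of $\cD$ is a product of $m$ transvections;
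\item[(b)] every row of a member of $\cD$ has at most $\sqrt n$ non-zero entries;
\item[(c)] no two members of $\cD$ agree in all of their first $b$ rows;
\item[(d)] $\ln|\cD|\ge m(\ln Q-O(\varepsilon))$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $r=\lfloor nL^{-1/3}\rfloor$ and $h=\lceil L^{2/3}\rceil$. We will use layered products with $h$ layers, each of which is a disjoint union of stars with $r$ vertices in total.

\medskip\noindent\emph{The sizes of the stars.}
Call a sequence $(d_1,\ldots,d_r)$ of integers in $[0,L]$ an \emph{$f$-sequence} if its sum is $f$ and exactly $r-f$ of its terms are non-zero. This forces $r/2\le f\le r$. We first show that for some $f$,
\begin{equation}\label{stars}
\sum_{f\text{-sequences}}\frac{1}{d_1!\cdots d_r!}\ge\frac{\gamma^f}{n^2}.
\end{equation}
Let $\xi_1,\ldots,\xi_r$ be independent, each equal to $0$ with probability $1/\zeta=2-e^\theta$, and to $d+1$ with probability $\theta^d/d!$ for $d\ge1$. This distribution has mean $(1+\theta)e^\theta-1=1$, finite variance and span $1$. By the local central limit theorem, $\sum\xi_i=r$ with probability $\Theta(r^{-1/2})$. The probability that some $\xi_i$ exceeds $L$ is $o(1/n)$. So with probability at least $1/n$, the numbers $d_i=\max(\xi_i-1,0)$ form an $f$-sequence for some $f$. A given $f$-sequence has $f$ zero terms, and so occurs with probability
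\[ \frac{\zeta^{-f}\theta^f}{d_1!\cdots d_r!}=\frac{\gamma^{-f}}{d_1!\cdots d_r!}. \]
There are at most $n$ values of $f$, so one of them satisfies~\eqref{stars}. Fix this value.

\medskip\noindent\emph{The construction.}
We build a graph of labelled arcs on $\{1,\ldots,N\}$, one arc at a time. The vertices $1,\ldots,b$ are called \emph{roots}. A new arc may only join vertices whose current distance, ignoring directions, exceeds $4h+4$. Thus every ball of radius $2h+2$ induces a tree. All degrees will be at most $L^{17}$, so a ball of radius $4h+4$ has at most $\exp(O(h\ln L))\le\sqrt n$ vertices. In particular, once one end of a new arc is given, the distance rule excludes at most $\sqrt n$ choices for the other.

First we give each non-root two incoming arcs from roots, always using a root whose current degree is below $4n/b$. At most $b/2$ roots fail this condition, so there are at least $(q-1)b/4$ choices for each labelled arc. These arcs form a layer $F_*$. Allowing for the order of the two arcs at each vertex, there are at least $((q-1)b/8)^{2(N-b)}$ possibilities for $F_*$.

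Next we choose layers $F_1,\ldots,F_h$ on the non-roots, each with $r$ vertices and $f$ arcs. Let $u_1<\cdots<u_r$ be the vertices of $F_{t-1}$. (For $t=1$ take $b+1,\ldots,b+r$ and regard them as heads.) To form $F_t$, choose an $f$-sequence and join each $u_i$ to $d_i$ further non-roots, all distinct from each other and from $u_1,\ldots,u_r$. Direct these arcs away from $u_i$ if it is a head of $F_{t-1}$, and towards $u_i$ if it is a tail. The labels are arbitrary. Then $F_t$ is a layer with $(r-f)+f=r$ vertices, and it follows $F_{t-1}$ when $t\ge2$. The degree of a non-root never exceeds $2+hL$.

Each new end can be chosen in at least $N-b-2r-\sqrt n\ge n-3r$ ways. The layer $F_t$ determines the $f$-sequence, and arises from at most $d_1!\cdots d_r!$ ordered choices. By~\eqref{stars}, there are at least $(\gamma(q-1)(n-3r))^f/n^2$ possibilities for $F_t$, whatever the earlier choices were.

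Let $\cD$ be the set of all the matrices
\[ D=F_*F_h\cdots F_1 \]
obtained in this way. Then (a) holds with $m=2(N-b)+hf$, which lies in the stated range. The logarithm of the number of sequences $(F_*,F_1,\ldots,F_h)$ is at least
\[ m\ln Q-O(n\ln L+mr/n+hL)=m(\ln Q-O(\varepsilon)). \]

Order the layers as they appear in $D$, so that $F_*$ is the earliest and $F_1$ is the latest. A \emph{chain} is a directed walk in which each arc lies in a later layer than the one before it. It has at most $h+1$ arcs, so it is a path, and there is at most one chain from one given vertex to another. Expanding the product shows that $D_{ij}$ is the product of the labels on the chain from $i$ to $j$, and is zero if there is no such chain. This proves (b). For (c) and (d), it remains to recover all the layers from the first $b$ rows of $D$.

\medskip\noindent\emph{Recovering the layers.}
For a non-root $j$, let $S_j$ be the set of roots $c$ with $D_{cj}\ne0$. It contains the two roots adjacent to $j$. We claim that for distinct non-roots $i$ and $j$, the layer $F_1$ has an arc $i\to j$ if and only if
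\begin{equation}\label{test}
S_i\subseteq S_j,\quad\text{and no non-root $j'\ne j$ satisfies } S_i\subsetneq S_j\cap S_{j'}.
\end{equation}
All chains from roots in the proof of this claim start in $S_j$. They therefore lie in the tree induced by the ball of radius $2h+2$ around $j$.

Suppose that $i\to j$ lies in $F_1$. No arc of $F_1$ enters $i$, so every chain to $i$ extends to $j$, and $S_i\subseteq S_j$. Suppose that $S_i\subsetneq S_j\cap S_{j'}$, and take $c\in S_i$ and $c'\in(S_j\cap S_{j'})\setminus S_i$. Deleting the arc $i\to j$ splits the tree in two, with $c$ on the side of $i$ and $c'$ on the side of $j$. The chain from $c'$ to $j'$ cannot traverse this arc backwards, so $j'$ is on the side of $j$. The chain from $c$ to $j'$ must then use the arc. As this arc is in the latest layer, the chain ends there and $j'=j$. So~\eqref{test} holds.

Conversely, assume~\eqref{test}. The vertex $i$ separates its two adjacent roots in the tree, so the chain from one of them to $j$ passes through $i$. Let $\pi$ be the part of this chain from $i$ to $j$, and let $i\to j_1$ be the first arc of $\pi$. For $c\in S_i$, the chain from $c$ to $i$ followed by $\pi$ is a directed walk in the tree, so it is the unique path from $c$ to $j$. Since $c\in S_j$, this path is a chain. It follows that $S_i\subseteq S_{j_1}$. It also follows that no arc entering $i$ is later than $i\to j_1$, because every arc entering $i$ ends some chain from a root.

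Let $c'$ be a root adjacent to $j_1$. The arc $c'\to j_1$ and the rest of $\pi$ form a chain to $j$ which avoids $i$. So $c'\in(S_j\cap S_{j_1})\setminus S_i$, and~\eqref{test} forces $j_1=j$. If some arc $j\to j'$ were later than $i\to j$, then $S_i\cup\{c'\}\subseteq S_j\cap S_{j'}$, contrary to~\eqref{test}. Thus $i\to j$ clashes with no later arc. Since $F_t$ follows $F_{t-1}$ for all $t\ge2$, the arc $i\to j$ lies in $F_1$. This proves the claim.

The label of an arc $i\to j$ of $F_1$ is $D_{cj}/D_{ci}$ for any $c\in S_i$. So the first $b$ rows of $D$ determine $F_1$. Multiplying them on the right by $F_1^{-1}$ gives the first $b$ rows of $F_*F_h\cdots F_2$, to which the same argument applies. After $h$ rounds we are left with the first $b$ rows of $F_*$, and these display all of its arcs.
\end{proof}

\section{Proof of Theorem~\ref{expand}}

We need two more lemmas. The first combines two standard devices: hashing by random Toeplitz matrices, and computing in borrowed workspace which is restored afterwards (see for example~\cite{BCKLS}). It uses the theorem of Cantor and Kaltofen~\cite{CK} that, over any field, polynomials of degree at most $d$ can be multiplied by a bilinear algorithm with $O(d\log d\log\log d)$ operations.

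\begin{lemma}\label{mix}
There are an integer $\mu=O(nL^4)$ and a random matrix $M\in\GL{N}{q}$, always a product of at most $\mu$ transvections, such that
\[ \Pr(vM\in\Sigma)\le|\Sigma|q^{-N}+2q^{-\lfloor N/2\rfloor} \]
for every non-zero row vector $v\in\F_q^N$ and every $\Sigma\subseteq\F_q^N$.
\end{lemma}

\begin{proof}
Split $v$ into parts $v_1,v_2$ of lengths $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Take independent uniformly random Toeplitz matrices $U_1,U_2,U_3$ of the appropriate shapes, and define $vM=(v_4,v_5)$, where
\[ v_3=v_2+v_1U_1,\qquad v_4=v_1+v_3U_2,\qquad v_5=v_3+v_4U_3. \]
For fixed $u\ne0$ the vector $uU_i$ is uniform, since its coordinates form a triangular system in the diagonals of $U_i$. So the probability that $v_3=0$ or $v_4=0$ is at most $2q^{-\lfloor N/2\rfloor}$. The probability that both are non-zero and $(v_4,v_5)$ takes a given value is at most $q^{-N}$. This proves the inequality.

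Cut each $U_i$ into $O(L^4)$ Toeplitz blocks with sides at most $n/L^2$. It suffices to carry out $y\mapsto y+xU$ with $O(n)$ transvections, where $U$ is one block and $x,y$ occupy disjoint sets of coordinates. The entries of $xU$ are coefficients of the product of $x$, viewed as a polynomial, with a fixed polynomial. By~\cite{CK} they can be computed in $O(n\ln L/L)=o(n)$ steps, each forming a linear combination of two inputs or earlier results.

Give each step its own workspace coordinate outside $x$ and $y$, and execute the step by adding the linear combination to that coordinate. Then add the outputs to $y$, and undo the steps in reverse order. The net effect is to add $xU+\psi$ to $y$, where $\psi$ is a linear function of the initial contents of the workspace. To remove $\psi$, repeat the procedure with all additions from $x$ omitted, this time subtracting the outputs from $y$.
\end{proof}

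All random variables below take finitely many values. We write $H$ for Shannon entropy and $I(\,\cdot\,;\,\cdot\,)$ for mutual information, with natural logarithms. The next lemma uses a conditionally independent copy, a familiar tool in entropy sumset estimates~\cite{Tao}.

\begin{lemma}\label{entropy}
Let $x,P,\sigma$ be random variables with $x\in\F_q^n$, and let $z=z(P,\sigma)\in\F_q^n$. Let $P'$ be a copy of $P$ which, given $(x,\sigma)$, is independent of $P$ and has the same distribution. Put $z'=z(P',\sigma)$. Then
\[ I(P;x\mid\sigma)+I(P;x+z\mid\sigma)\ge H(z\mid\sigma)-H(x\mid x+z',P,\sigma). \]
\end{lemma}

\begin{proof}
Write $\eta=H(x\mid x+z',P,\sigma)$. The triples $(x,z,\sigma)$ and $(x,z',\sigma)$ have the same distribution, so
\begin{align*}
H(x+z\mid\sigma)&\ge H(x+z'\mid P,\sigma)=H(x,z'\mid P,\sigma)-\eta\\
&=H(x\mid P,\sigma)+H(z\mid x,\sigma)-\eta.
\end{align*}
The last equality uses the conditional independence. Since $H(x\mid P,\sigma)=H(x+z\mid P,\sigma)$, we get $I(P;x+z\mid\sigma)\ge H(z\mid x,\sigma)-\eta$. Finally,
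\[ H(z\mid x,\sigma)=H(z\mid\sigma)-I(z;x\mid\sigma)\ge H(z\mid\sigma)-I(P;x\mid\sigma).\qedhere \]
\end{proof}

We now prove Theorem~\ref{expand} with $k=Tm+w+\mu$. Note that $k=Tm(1+O(L^{-4/3}))$, so $k$ lies in the required range. Let $\cX$ be non-empty, with $|\cX|\le q^{(1-\delta)n^2}$.

\medskip\noindent\emph{Setting rows aside.}
For $A\in\cX$, let $p_i(A)$ be the probability that a uniform member of $\cX$ has the same $i$-th row as $A$, given that it has the same first $i-1$ rows. Call $i$ \emph{good} for $A$ if $p_i(A)\ge q^{-(1-\delta/2)n}$. We have $\prod_ip_i(A)=1/|\cX|$ and $1-\delta\le(1-\delta/2)^2$, so at least $\delta n/2\ge w$ indices are good for $A$. By the pigeonhole principle, some $w$ indices are good for every member of a subset $\cX'\subseteq\cX$ with $|\cX'|\ge2^{-n}|\cX|$.

Let $X$ be uniform on $\cX'$. Let $x_1,\ldots,x_w$ be its rows at these indices, from top to bottom, and let $X_0$ be the $N\times n$ matrix of its other rows. Let $\Lambda_a$ be the set of values for the row $x_a$ whose conditional probability in $\cX$, given the rows above it, is at least $q^{-(1-\delta/2)n}$. Then $\Lambda_a$ is determined by $X_0,x_1,\ldots,x_{a-1}$, and
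\[ x_a\in\Lambda_a,\qquad|\Lambda_a|\le q^{(1-\delta/2)n}. \]

\medskip\noindent\emph{The operations.}
Take $M$ from Lemma~\ref{mix} and $D_1,\ldots,D_T$ uniform on $\cD$, all independent of each other and of $X$. Put
\[ Y_0=MX_0,\qquad Y_t=D_t^{-1}Y_{t-1},\qquad P_t=(D_1,\ldots,D_t). \]
Divide $\{1,\ldots,w\}$ into consecutive intervals $J_1,\ldots,J_T$ of length $bR$.

Say that a \emph{failure} occurs if $x_a+vY_t\in\Lambda_a$ for some $t$, some $a\in J_t$, and some $v\ne0$ with at most $2\sqrt n$ non-zero entries. Given $X$ and $P_T$, we have $vY_t=v'MX_0$ for a fixed $v'\ne0$. The rows of $X_0$ are linearly independent, so at most $|\Lambda_a|$ values of $v'M$ give $x_a+vY_t\in\Lambda_a$. By Lemma~\ref{mix} and $w\le\delta n/4$, the probability of failure is at most
\[ w(qn)^{2\sqrt n}\cdot3q^{-\delta n/4}\le n^{-3}. \]
From now on we fix a value of $M$ for which the probability of failure is at most $n^{-3}$.

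Choose $c(a)\in\{1,\ldots,b\}$ for each $a$, so that every value is taken $R$ times on each $J_t$. For $a\in J_t$, let $z_a$ be row $c(a)$ of $Y_{t-1}=D_tY_t$, and put
\[ y_a=x_a+\kappa_az_a, \]
where the constants $\kappa_a\in\{0,1\}$ will be chosen shortly. Let $W_t$ consist of $Y_t$ and the $y_a$ with $a\in J_1\cup\cdots\cup J_t$. With its rows in their original positions, $W_T$ is a matrix obtained from $X$ by at most $\mu+Tm+w=k$ row operations. Moreover, $(W_T,P_T)$ and $(X,P_T)$ determine each other. Therefore
\begin{equation}\label{total}
\ln|\cB_k\cX|\ge H(W_T)=\ln|\cX'|+T\ln|\cD|-H(P_T\mid W_T).
\end{equation}
It remains to make the last term small.

\medskip\noindent\emph{Choosing the constants.}
We choose $\kappa_1,\ldots,\kappa_w$ in order. Let $a\in J_t$ and put $\sigma_a=(Y_t,y_1,\ldots,y_{a-1})$, which involves only the earlier constants. The pair $(P_t,\sigma_a)$ determines $Y_0,\ldots,Y_t$. Hence it determines $z_a$ and $X_0,x_1,\ldots,x_{a-1}$, and so also $\Lambda_a$.

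Apply Lemma~\ref{entropy} to $x_a$, $P_t$, $\sigma_a$ and $z_a$. By Lemma~\ref{family}(b), the vector $z'$ is a combination of at most $\sqrt n$ rows of $Y_t$. Unless a failure occurs, $x_a$ is the only member of $\Lambda_a$ which differs from $x_a+z'$ by such a combination. Fano's inequality now gives
\[ H(x_a\mid x_a+z',P_t,\sigma_a)\le\ln2+n^{-3}\cdot n\ln q\le1. \]
So for at least one of the two values of $\kappa_a$, the quantity $g_a=I(P_t;y_a\mid\sigma_a)$ satisfies $H(z_a\mid\sigma_a)\le2g_a+1$. We choose this value. As $\sigma_a$ is part of $W_t$,
\begin{equation}\label{gain}
H(z_a\mid W_t)\le2g_a+1\qquad\text{for all }a\in J_t.
\end{equation}

\medskip\noindent\emph{Adding up.}
Let $a_0$ be the first element of $J_t$. The pair $(D_t,\sigma_{a_0})$ determines $W_{t-1}$, so the chain rule gives
\begin{align*}
\sum_{a\in J_t}g_a&=H(P_t\mid\sigma_{a_0})-H(P_t\mid W_t)\\
&\le\ln|\cD|+H(P_{t-1}\mid W_{t-1})-H(P_t\mid W_t).
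\end{align*}
Summing over $t$, with $P_0$ empty, we obtain $\sum_{a=1}^wg_a\le T\ln|\cD|$.

The rows of $Y_t$ are linearly independent. So $Y_t$ and the first $b$ rows of $D_tY_t$ determine the first $b$ rows of $D_t$, and by Lemma~\ref{family}(c) they determine $D_t$. Each of the first $b$ rows of $D_tY_t$ occurs $R$ times among the $z_a$ with $a\in J_t$. Hence
\[ H(D_t\mid W_t)\le\frac1R\sum_{a\in J_t}H(z_a\mid W_t). \]
Also, $W_T$ and $D_{t+1},\ldots,D_T$ together determine $W_t$. The chain rule and~\eqref{gain} therefore give
\[ H(P_T\mid W_T)\le\sum_{t=1}^TH(D_t\mid W_t)\le\frac{2T\ln|\cD|+w}{R}. \]
Substituting this in~\eqref{total} and using Lemma~\ref{family}(d), we find that
\[ \ln\frac{|\cB_k\cX|}{|\cX|}\ge\Bigl(1-\frac2R\Bigr)Tm(\ln Q-O(\varepsilon))-2n\ge k(\ln Q-O(\varepsilon)). \]
The last step uses $\ln Q=O(L)$, $R\ge L^2$ and $k=Tm(1+O(L^{-4/3}))$. This proves Theorem~\ref{expand}.

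\section{Proof of Theorem~\ref{upper}}

Theorem~\ref{expand} lets us grow a ball until it has $q^{(1-\delta)n^2}$ elements. To pass from there to almost all matrices, we show that $\ell$ is concentrated. For $q=2$, concentration on this scale also follows from Ben-Hamou's logarithmic Sobolev inequality~\cite{B}.

Our argument works for every $q$ and uses the following form of Marton's inequality~\cite{M}. Let $\varphi$ be a real function on a product of at most $n$ finite sets which changes by at most $1$ when one coordinate is changed. If $U$ is uniform on this product and $V$ is any random point of it, then
\begin{equation}\label{marton}
|\E\varphi(U)-\E\varphi(V)|\le\sqrt{n(H(U)-H(V))/2}.
\end{equation}

\begin{lemma}\label{conc}
Let $\cX$ be a non-empty subset of $G=\GL{n}{q}$. The averages of $\ell$ over $\cX$ and over $G$ differ by at most
\[ n+n\sqrt{\tfrac12\ln(|G|/|\cX|)}. \]
\end{lemma}

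\begin{proof}
Let $A_0$ be uniform on $\cX$. For $i=1,\ldots,n$ we obtain $A_i$ from $A_{i-1}$, whose rows we denote by $\rho_1,\ldots,\rho_n$, as follows. Independently of everything before, choose $c\in\F_q^n$ uniformly subject to $(c_i,\ldots,c_n)\ne0$. Let $j\ge i$ be least with $c_j\ne0$. Replace row $j$ by $\sum_lc_l\rho_l$, and then swap rows $i$ and $j$.

The matrix stays invertible and its first $i-1$ rows are unchanged. Given $A_{i-1}$, the new $i$-th row is uniform outside the span of these rows. So $A_n$ is uniform on $G$.

Fix $i$ and condition on $j$. Let $S=\{l:l<i\text{ or }l>j\}$. The replacement has the form
\[ \rho_j\mapsto\lambda\Bigl(\rho_j+\sum_{l\in S}\beta_l\rho_l\Bigr), \]
with $(\lambda,\beta)$ uniform on $\F_q^*\times\F_q^S$. These maps form a subgroup $\Gamma$ of $G$, and the replacement is left multiplication by a uniform element $g$ of $\Gamma$. After a representative is chosen, each coset $\Gamma A$ is parametrised by $(\lambda,\beta)$, and changing one parameter is a single row operation. Multiplication by $g$ preserves the coset and makes the distribution within it uniform. Applying~\eqref{marton} in each coset and averaging by Jensen's inequality, we get
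\[ |\E\ell(gA_{i-1})-\E\ell(A_{i-1})|\le\sqrt{n(H(gA_{i-1})-H(A_{i-1}))/2}. \]
The swap changes $\ell$ by at most $1$ and, for fixed $j$, preserves entropy. Averaging over $j$ and using $H(A_i\mid j)\le H(A_i)$ gives
\[ |\E\ell(A_i)-\E\ell(A_{i-1})|\le1+\sqrt{n(H(A_i)-H(A_{i-1}))/2}. \]
The entropy increments add up to $\ln(|G|/|\cX|)$. Summing over $i$ and applying the Cauchy--Schwarz inequality proves the lemma.
\end{proof}

Take $k$ and $C$ from Theorem~\ref{expand}, and put
\[ s=\left\lceil\frac{n^2\ln q}{k(\ln Q-C\varepsilon)}\right\rceil. \]
Call a subset of $\GL{n}{q}$ \emph{large} if it has more than $q^{(1-\delta)n^2}$ elements. The ball $\cB_{sk}$ is large. Otherwise Theorem~\ref{expand} would apply to each of $\cB_0,\cB_k,\ldots,\cB_{(s-1)k}$ and give $|\cB_{sk}|\ge q^{n^2}$, a contradiction.

Since $\ln q\le L$, Lemma~\ref{conc} shows that the average of $\ell$ over any large set is within $n+n^2L^{-7/2}\le n^2/L^3$ of its average over the whole group. The average over $\cB_{sk}$ is at most $sk$. So the set of matrices with $\ell(A)>sk+2n^2/L^3$ cannot be large, and by~\eqref{order} it forms a proportion of at most $4q^{-\delta n^2}$ of the group. Finally,
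\[ sk+\frac{2n^2}{L^3}\le\frac{n^2\ln q}{\ln Q-C\varepsilon}+\frac{3n^2}{L^3}\le\frac{n^2\ln q}{\ln Q-(C+1)\varepsilon}, \]
because $k\le nL^6$, $\ln Q=\Theta(L)$ and $\varepsilon L\to\infty$. This proves Theorem~\ref{upper}, with $C+1$ in place of $C$.

\begin{thebibliography}{99}
\bibitem{AHM} D. Andr\'en, L. Hellstr\"om and K. Markstr\"om, On the complexity of matrix reduction over finite fields, Adv. in Appl. Math. {\bf 39} (2007), 428--452.

\bibitem{B} A. Ben-Hamou, Mixing time of a matrix random walk generated by elementary transvections, Electron. Commun. Probab. {\bf 30} (2025), arXiv:2503.08185.

\bibitem{BCKLS} H. Buhrman, R. Cleve, M. Kouck\'y, B. Loff and F. Speelman, Computing with a full memory: catalytic space, Proc. 46th ACM Symposium on Theory of Computing (2014), 857--866.

\bibitem{CK} D. G. Cantor and E. Kaltofen, On fast multiplication of polynomials over arbitrary algebras, Acta Inform. {\bf 28} (1991), 693--701.

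\bibitem{CF} P. Cartier and D. Foata, Probl\`emes combinatoires de commutation et r\'earrangements, Lecture Notes in Math. {\bf 85}, Springer, 1969.

\bibitem{C} D. Christofides, The asymptotic complexity of matrix reduction over finite fields, arXiv:1406.5826 (2014).

\bibitem{M} K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inform. Theory {\bf 32} (1986), 445--446.

\bibitem{PMH} K. N. Patel, I. L. Markov and J. P. Hayes, Optimal synthesis of linear reversible circuits, Quantum Inf. Comput. {\bf 8} (2008), 282--294.

\bibitem{T} S. Tamiya, The worst-case depth of Clifford circuits is asymptotically $4n/\log_2n$, arXiv:2612.11583 (2026).

\bibitem{Tao} T. Tao, Sumset and inverse sumset theory for Shannon entropy, Combin. Probab. Comput. {\bf 19} (2010), 603--639.
\end{thebibliography}
\end{document}
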